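# Phase locking of noisy neural networks by a few axons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two modules of the noisy excitatory–inhibitory network of Goltsev, de Abreu, Dorogovtsev and Mendes. Each has $N$ neurons and mean degree $c$, and $K$ randomly placed axons run in each direction. We assume that the rate equations have a hyperbolic stable cycle, that neurons both start and stop firing spontaneously, and that a synapse delivers a spike with probability $p=\bar c/c$. Our limit theorems hold as $c\to\infty$, uniformly in $N\ge c^2$, so they describe networks of large bounded degree with a small error. For identically wired expanders, the phase difference obeys a noisy Adler equation with coupling $pK$. The number of axons needed for locking is therefore independent of $N$, and one fully reliable axon each way already correlates the phases. For independent classical random graphs, with neurons of degree above $2c$ disconnected, locking sets in at $K$ of order $\sqrt{cN}$, with an explicit probability. These thresholds require certain explicit coefficients to be nonzero, which we verify for a family of parameters.

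## I. Introduction

Distant groups of neurons often oscillate in step, although long axons are costly and few. Buzsáki *et al.* [2] argued that a small number of long links can produce this synchrony. Fries [3] proposed that it is how the groups communicate. Goltsev *et al.* [1] found global oscillations in a stochastic model of excitatory and inhibitory neurons. They observed variations between runs and between realizations of the network, and suggested using the model to study communication between modules. This raises a quantitative question. How many axons does it take to lock two oscillating modules?

Three small effects compete. The $K$ axons move the collective phase at a rate of order $pK/N$. Noise makes the phase diffuse with a coefficient of order $1/N$. Random wiring should shift the frequency by about $(cN)^{-1/2}$. None of these effects survives in the rate equations.

Phase equations for weakly coupled oscillators are classical [4,5], and have been derived formally for interacting infinite populations [6]. Collective phase diffusion has been studied by formal expansions and by simulation [7,8]. For all-to-all interaction it was proved by Bertini, Giacomin and Poquet [9] and by Luçon and Poquet [10], who also found a drift of order $N^{-1/2}$ caused by random natural frequencies [11]. On graphs of diverging degree, Coppini [12] proved that Kuramoto oscillators stay synchronized for long times, without identifying the motion of the phase. On graphs of bounded degree, local convergence describes bounded time intervals [13]. We know of no derivation of locking by $o(N)$ links from a microscopic dynamics.

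In the present paper we give such a derivation, in the regime of Ref. [1] where a single synapse rarely delivers a spike. When the coefficients defined below do not vanish, there are two thresholds. Identically wired modules need about $1/p$ axons, whatever their size. Independently wired modules need about the square root of the number of their internal synapses.

The main obstacle is that an axon always acts on the same neuron. Estimates for a sparse module control the phase response of *most* neurons in each state. They leave open that the axon drives the network into precisely those states in which its own target is exceptional. We exclude this by showing that the current state reveals little about where the axon ends. Our gradient estimates follow the commutation method of Bakry and Émery [14] and its discrete analogues [15]. The comparison with a network lacking one axon is in the spirit of the cavity method.

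## II. Model

A *module* consists of excitatory and inhibitory populations $V_e,V_i$ of sizes $g_eN,g_iN$. We ignore rounding, which adds only terms $O(1/N)$. Put $A_{vw}=1$ if there is a synapse $v\to w$, with $A_{vv}=0$. A state is $x\in\{0,1\}^N$, and $\rho_a(x)$ is the active fraction of $V_a$. A neuron in $V_a$ obeys three rules.

1. It becomes active at rate $f_a$.
2. It becomes inactive at rate $\mu_{2a}$.
3. At rate $\mu_{1a}$ it reads its input. Each active presynaptic neuron delivers a spike independently with probability $p$. The neuron is set active if excitatory spikes outnumber inhibitory ones by at least $\Omega$, and inactive otherwise.

This is the case $\tau\nu=p<1$ of Ref. [1]. We fix positive $g_a,f_a,\mu_{1a},\mu_{2a},\bar c$ and an integer $\Omega\ge1$, and set
$$p=\bar c/c,\qquad \nu_a=f_a+\mu_{1a}+\mu_{2a},\qquad \nu_0=\min_a\nu_a .$$

All limits are taken along an arbitrary sequence with $c\to\infty$ and $N\ge c^2$. Thus any prescribed accuracy is reached at some fixed $c$, simultaneously for all large $N$. Constants $C$ do not depend on $c$ or $N$. A quantity is *negligible* if it is $O(N^{-k})$ for every $k$.

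The wiring is *admissible* if all in- and out-degrees are at most $2c$ and, in the spectral norm,
$$\|A-(c/N)\mathbf 1\mathbf 1^{T}\|=o(c). \tag{1}$$

The main example is the *pruned random graph*. Include each directed edge independently with probability $c/N$. Then disconnect every neuron whose in- or out-degree exceeds $2c$. This affects an expected fraction at most $2e^{-c/3}$ of the neurons, and with high probability none if $c\ge4\log N$.

We use the following result of Le, Levina and Vershynin [16, Theorem 2.1 and Remark 2.5]. With probability at least $1-N^{-5}$, disconnecting any set of at most $10N/c$ vertices, so that the remaining degrees are at most $2c$, leaves an adjacency matrix within $C\sqrt c$ of the original expectation. The out-degrees are independent, as are the in-degrees. A binomial tail bound therefore shows that more than $10N/c$ neurons are pruned only with negligible probability. Hence the pruned graph satisfies (1), with $C\sqrt c$ on the right, with probability $1-O(N^{-5})$.

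To couple two modules, fix a source population $b$ and a target population $a$. Add $K$ axons in each direction, each from a uniform neuron of $V_b$ in one module to a uniform neuron of $V_a$ in the other. All endpoints are independent. An axon enters rule 3 with transmission probability $q$. It is *ordinary* if $q=p$ and *reliable* if $q=1$.

We always have $K=O(N^{3/4})$. So, except with probability $O(N^{-4})$, no neuron is an endpoint of more than 20 axons. For fixed $K$, the endpoints are distinct except with probability $O(1/N)$. We discard these exceptional events. They do not affect the moment bounds of Sec. V, where the integrands are $O(N^{1/25})$.

## III. Basic rate equations

For $y=(y_e,y_i)$, let $\Delta_y$ be the difference of independent Poisson variables with means $y_e$ and $y_i$. Put $\Psi(y)=\mathbb P(\Delta_y\ge\Omega)$. Its partial derivatives are
$$\Psi_e(y)=\mathbb P(\Delta_y=\Omega-1),\qquad \Psi_i(y)=-\mathbb P(\Delta_y=\Omega).$$
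These three functions are bounded and Lipschitz. We write $\Psi(\rho)$ and $\Psi_b(\rho)$ for their values at $y(\rho)=\bar c\,(g_e\rho_e,g_i\rho_i)$. The rate equations of Ref. [1] are
$$\dot\rho_a=R_a(\rho)=F_a(\rho)-\nu_a\rho_a,\qquad F_a=f_a+\mu_{1a}\Psi . \tag{2}$$

We assume throughout that (2) has a periodic orbit $\gamma$, of period $T_0$, whose nontrivial Floquet multiplier lies in $(0,1)$. Let $\Phi_t$ be the flow. On the basin of $\gamma$ there is a smooth asymptotic phase $\theta$, with values in $\mathbb R/T_0\mathbb Z$, such that $\theta(\gamma(s))=s$ and $\nabla\theta\cdot R=1$ [17]. Uniformly on compact subsets of the basin and in $|z|\le1$,
$$D\Phi_t(\rho)z-(\nabla\theta(\rho)\cdot z)\,R(\Phi_t\rho)\to0\qquad(t\to\infty). \tag{3}$$

Write $\theta_a=\partial\theta/\partial\rho_a$, and let $\langle\cdot\rangle$ denote the average over $s\in[0,T_0]$ along $\gamma(s)$. Define
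$$H_{ab}(\phi)=\frac{\mu_{1a}}{g_a}\big\langle\theta_a\,\Psi_b\,\gamma_b(s+\phi)\big\rangle,\qquad 
\sigma^2=\sum_{a,b}g_ag_bH_{ab}(0)^2,$$
$$D=\sum_a\frac1{g_a}\big\langle\theta_a^2\,[(1-\gamma_a)F_a+\gamma_a(\nu_a-F_a)]\big\rangle>0 .$$
For the chosen source and target populations, put $J(\phi)=H_{ab}(\phi)-H_{ab}(-\phi)$.

Let $\phi(t)=\theta(\rho(X^2_t))-\theta(\rho(X^1_t))$ be the phase difference of the modules, lifted to $\mathbb R$ along the trajectory. The initial states may depend on the wiring of the modules, but not on the long axons. We assume that their activities tend to points of $\gamma$ and that $\phi(0)\to\phi_0$.

**Theorem 1.** *Let both modules have the same admissible wiring. Suppose that the axons are ordinary and $pK\to\kappa\in[0,\infty)$, or that they are reliable and $K=\kappa$ is fixed. Then $\phi(Nt)$ converges in law, locally uniformly in $t$, to the solution of*
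$$d\phi=-\kappa J(\phi)\,dt+\sqrt{2D}\,dW,\qquad\phi(0)=\phi_0, \tag{4}$$
*where $W$ is a standard Brownian motion. If $t/N\to\infty$ and $t\le e^{\sqrt N}$, then $\phi(t)$ modulo $T_0$ converges in law to the density proportional to*
$$\exp\Big(-\frac\kappa D\int_0^\phi J\Big). \tag{5}$$

If $J\not\equiv0$, this density is nonuniform for every $\kappa>0$. It concentrates at the minima of $\int_0^\phi J$ as $\kappa$ grows.

**Theorem 2.** *Let the modules be independent pruned random graphs. Suppose that the axons are ordinary and $K/\sqrt{cN}\to\kappa\in[0,\infty)$. Then $\phi(t\sqrt{cN}/\bar c)$ converges in law, locally uniformly in $t$, to the solution of*
$$\dot\phi=\sqrt2\,\sigma\mathcal N-\kappa J(\phi),\qquad\phi(0)=\phi_0, \tag{6}$$
*where $\mathcal N$ is a standard Gaussian variable.*

The solution of (6) converges if the right side has a zero, and otherwise slips forever. Since $J$ is odd, for $\sigma>0$ the limiting probability of locking is
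$$\operatorname{erf}\big(\kappa\max J/2\sigma\big).$$
Section VII gives parameters for which the cycle exists, $\sigma>0$ and $J\not\equiv0$.

### Comparison with the network

Let $x^v$ be $x$ with neuron $v$ flipped. For a function $f$ of the state, let $\partial_vf=f|_{x_v=1}-f|_{x_v=0}$ and $\nabla f=(\partial_vf)_v$. We write $|\cdot|$ for the Euclidean norm. The generator is
$$Lf=\sum_v\big(F_v(x)-\nu_vx_v\big)\partial_vf,\qquad P_t=e^{tL},$$
where the activation rate $F_v$ does not depend on $x_v$. The flip rate $r_v(x)$ equals $F_v$ or $\nu_v-F_v$. It is bounded below by $r_0=\min_a\min(f_a,\mu_{2a})$.

Let $y_w(x)$ be $p$ times the pair of numbers of active excitatory and inhibitory inputs of $w$ within its module. Define $Q_{vw}=\partial_vF_w$. For $v\in V_b$ and $w\in V_a$ in the same module, put
$$Q^0_{vw}=\bar c\,\mu_{1a}\Psi_b(\rho)/N,$$
and put $Q^0_{vw}=0$ between modules.

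**Lemma 3.** *Consider one admissible module, or two joined by ordinary axons. Uniformly in $x$, in each module,*
$$\sum_w|y_w-y(\rho)|^2=o(N),\qquad F_w=f_a+\mu_{1a}\Psi(y_w)+O(p).$$
*In particular, $L\rho=R(\rho)+o(1)$. The entries of $Q$ are $O(p)$, and its absolute row and column sums are $O(1)$. For each fixed $1<m<\infty$, the norm of $Q-Q^0$ on $\ell^m$ is $o(1)$.*

*Proof.* The first estimate is (1) applied to the indicators of the active neurons in each population. For $k=O(c)$, the total variation distance between $\mathrm{Bin}(k,p)$ and $\mathrm{Poi}(kp)$ is at most $kp^2=O(p)$. This gives the formula for $F_w$. It also shows that one further input from $s\in V_b$, with transmission probability $q$, changes $F_w$ by
$$q\,\mu_{1a}\,x_s\,[\Psi_b(y_w)+O(p)]. \tag{7}$$

Hence $Q_{vw}=\mu_{1a}pA_{vw}\Psi_b(y_w)$, up to a matrix with absolute row and column sums $O(p)$. By (1), replacing $pA_{vw}$ by $\bar c/N$ costs $o(1)$ in the spectral norm. By the first estimate, replacing $y_w$ by $y(\rho)$ then costs $o(1)$ in the Hilbert–Schmidt norm. This proves the case $m=2$. The other cases follow by Riesz–Thorin interpolation with the row and column bounds. ∎

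A *perturbed module* is an adapted process in which $v$ flips at a rate in $[r_0,\max_a\nu_a]$ that differs from $r_v(X_t)$ by at most $\delta_v$. Each of two coupled modules is a perturbed module.

Suppose $\sum_v\delta_v=o(N)$. Then $\rho(X_t)$ has drift $R(\rho)+o(1)$, and its martingale part has jumps $O(1/N)$ at total rate $O(N)$. On a unit time interval this martingale moves by more than $N^{-1/8}$ with probability at most $C\exp(-N^{3/4}/C)$. By Gronwall's inequality, for each fixed $T$ and outside an event of negligible probability,
$$\sup_{t\le e^{\sqrt N}}\ \sup_{s\le T}\,|\rho(X_{t+s})-\Phi_s\rho(X_t)|=o(1). \tag{8}$$

Choose closed annuli $U_1\subset U_2\subset U_3$ around $\gamma$, inside its basin and the open unit square. Take each in the interior of the next, with $R$ pointing strictly inward on their boundaries. Put $\mathcal U_j=\{x:\rho(x)\in U_j\}$. By (8), an activity started in $U_j$ stays within $o(1)$ of $U_j$ and lies in $U_1$ after a fixed time. An activity started within $o(1)$ of $\gamma$ stays within $o(1)$ of it. We use these facts below without further comment.

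## IV. Relaxation and oscillations

### The response of the network

The product rule $\partial_v(fh)=f\,\partial_vh+\partial_vf\;h(x^v)$ gives
$$\nabla Lf=\mathcal A\nabla f,\qquad(\mathcal AU)_v=LU_v-\nu_vU_v+\sum_wQ_{vw}\,U_w(x^v). \tag{9}$$

We represent $\mathcal A$ by a random row vector $\xi_t$. Between flips, $\dot\xi_v=-\nu_v\xi_v$. When $v$ flips, $\xi$ increases by $\xi_vQ_{v\cdot}/r_v$, evaluated just before the flip. For any vector field $U$, the drift of $\xi_t\cdot U(X_t)$ is then $\xi_t\cdot\mathcal AU(X_t)$. Consequently
$$\xi_0\cdot\nabla P_tf(x)=\mathbb E_x[\xi_t\cdot\nabla f(X_t)]. \tag{10}$$
With $\nu=\operatorname{diag}(\nu_v)$, we also have
$$d\xi=\xi(Q-\nu)\,dt+dM,\qquad\mathbb E|M_t|^2\le Cp\int_0^t\mathbb E|\xi_s|^2ds, \tag{11}$$
because $|Q_{v\cdot}|^2\le Cp$. Thus $\mathbb E|\xi_t|^2\le e^{Ct}|\xi_0|^2$, and
$$|\nabla P_tf|^2\le e^{Ct}P_t|\nabla f|^2,\qquad|\nabla P_tf|\le C\|f\|_\infty\quad(t\ge1). \tag{12}$$
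The first inequality holds for all $t\ge0$. The second follows from it and from $P_1f^2-(P_1f)^2\ge r_0\int_0^1P_s|\nabla P_{1-s}f|^2ds$.

The *reduced* process $\hat\xi_t$ has the same jump rule and the additional drift $-\hat\xi Q^0$. The drift of $\hat\xi_t\cdot U(X_t)$ is $\hat\xi_t\cdot(\mathcal A-Q^0)U(X_t)$.

**Lemma 4.** *In the setting of Lemma 3, fix $m\in(1,2]$. For large $c$ and all $t\ge0$,*
$$(\mathbb E\|\hat\xi_t\|_m^2)^{1/2}\le e^{-\nu_0t/2}\|\hat\xi_0\|_m .$$

*Proof.* Put $Y=\|\hat\xi\|_m^m$. The jump $j_v$ caused by $v$ satisfies $\|j_v\|_m^m\le Cp^{m-1}|\hat\xi_v|^m$. Apply the inequality
$$|u+w|^m\le|u|^m+m\operatorname{sgn}(u)|u|^{m-1}w+2|w|^m$$
to each coordinate. The drift of $Y$ is then at most
$$\big(-m\nu_0+m\|Q-Q^0\|_m+Cp^{m-1}\big)Y=(-m\nu_0+o(1))Y .$$
The jump of $Y$ is at most $C\|\hat\xi\|_m^{m-1}\|j_v\|_m$. Since $|\hat\xi|\le\|\hat\xi\|_m$, the squares of these jumps sum over $v$ to $o(1)Y^2$. So the drift of $Y^2$ is at most $-m\nu_0Y^2$. Jensen's inequality finishes the proof. ∎

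### The phase of one module

For the rest of this section, $L$ is the generator of a single admissible module. Put $\zeta_v(x)=\theta_a(\rho(x))/(g_aN)$ for $v\in V_a$, and define
$$[f]=\sqrt N\max_{x\in\mathcal U_2}|\nabla f(x)| .$$
This seminorm controls the oscillation of $f$:
$$\operatorname{osc}_{\mathcal U_1}f\le C[f]. \tag{13}$$
Indeed, two states of $\mathcal U_1$ are joined by boundedly many moves, each changing a small fraction of the neurons, with all intermediate states in $\mathcal U_2$. First adjust the activities along a path in $U_1$, and then exchange neurons within each population. Within a move, always flip the remaining neuron with the smallest $|\partial_vf|$. With $k$ neurons remaining this costs at most $[f]/\sqrt{kN}$, and summation gives (13).

**Lemma 5.** *For each $\varepsilon>0$ there is $T$ with the following property. For each fixed $T'\ge T$, large $c$, $t\in[T,T']$, $x\in\mathcal U_2$ and all $f$,*
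$$|\nabla P_tf(x)-LP_tf(x)\,\zeta(x)|\le\varepsilon\,\big(P_t|\nabla f|^2(x)\big)^{1/2}.$$

*Proof.* Let $\xi^0$ solve $\dot\xi^0=\xi^0\big(Q^0(\Phi_s\rho(x))-\nu\big)$ from $\xi_0$. Lemma 3, (8), (11) and Gronwall's inequality give $\mathbb E|\xi_t-\xi_t^0|^2=o(1)|\xi_0|^2$.

The population means of $\xi^0$ solve the linearization of (2). The deviations from those means decay at least at rate $\nu_0$. By (3), for any $\varepsilon'>0$ and large $T$, the vector $\xi^0_t$ is within $\varepsilon'|\xi_0|$ of $(\xi_0\cdot\zeta)z$. Here $z_v=R_a(\Phi_t\rho(x))$ for $v\in V_a$.

Write $n_f=(P_t|\nabla f|^2(x))^{1/2}$. By (10),
$$\nabla P_tf(x)=\alpha\zeta+u,\qquad|\alpha|\le C\sqrt N\,n_f,\qquad|u|\le2\varepsilon'n_f .$$
Take the scalar product with $(F_v-\nu_vx_v)_v$. This vector has norm $O(\sqrt N)$, and its product with $\zeta$ is $\nabla\theta\cdot L\rho=1+o(1)$. Hence $|\alpha-LP_tf(x)|\le C\varepsilon'\sqrt N\,n_f$. Since $|\zeta|\le C/\sqrt N$, the claim follows. ∎

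Averaging over time removes the remaining direction $\zeta$. Let $\mathsf M=S^{-1}\int_S^{2S}P_t\,dt$, so that $L\mathsf Mf=(P_{2S}f-P_Sf)/S$. By (13), this is at most $C[f]/S$ on $\mathcal U_2$, up to a negligible multiple of $\|f\|_\infty$. Average Lemma 5 with $\varepsilon=1/4$, and fix $S$ large. We obtain $[\mathsf Mf]\le[f]/2$, up to the same kind of error.

Put $n=\lceil20\log_2N\rceil$. Iteration and (12) give
$$\max_{\mathcal U_2}|\nabla\mathsf M^kf|\le C2^{-k}\|f\|_\infty\qquad(1\le k\le n). \tag{14}$$
Let $\pi=\mathsf M^n(x_0,\cdot)$ for some $x_0\in\mathcal U_1$. Applying (13) to $\mathsf M^{n-1}f$ yields
$$\mathsf M^nf=\pi(f)+O(N^{-18}\|f\|_\infty)\quad\text{on }\mathcal U_3. \tag{15}$$

Increments of $\theta\circ\rho$ under one flip are always read as small real numbers.

**Proposition 6.** *There are a number $\omega=1+o(1)$ and a real function $h$ such that $\Theta=\theta\circ\rho+h$ satisfies, uniformly on $\mathcal U_1$,*
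$$L\Theta=\omega+O(N^{-18}),\qquad h=o(1),\qquad\frac1N\sum_v\eta_v^{100}=o(1),$$
*where*
$$\eta_v=N|\partial_v\Theta-\zeta_v|+|y_v-y(\rho)| .$$

*Proof.* Let $\ell=L(\theta\circ\rho)=1+o(1)$ on $\mathcal U_3$, and $\ell=0$ elsewhere. Let $\tau$ be a sum of $n$ independent uniform variables on $[S,2S]$. Set
$$\omega=\pi(\ell),\qquad h=\mathbb E\int_0^\tau P_s(\ell-\omega)\,ds .$$
Then $\|h\|_\infty=O(\log N)$ and $Lh=\mathsf M^n\ell-\ell$. By (15), $L\Theta=\omega+O(N^{-18})$ on all of $\mathcal U_3$.

Fix $x\in\mathcal U_2$ and take $T$ from Lemma 5. Let $f$ be a real branch of $\Theta$ on the states whose activity lies in a small disc about $\Phi_T\rho(x)$, and zero elsewhere. Continue this branch backward along the deterministic trajectory. By (8) and Dynkin's formula,
$$P_Tf(x')=\Theta(x')+\omega T+O(N^{-17})$$
for $x'=x$ and all its neighbors. Lemma 5 therefore gives
$$\sqrt N\,|\nabla\Theta(x)-\omega\zeta(x)|\le\varepsilon[\Theta]+o(1).$$
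Maximizing over $x$ shows first that $[\Theta]\le C$. As $\varepsilon$ is arbitrary, it then gives
$$\max_{\mathcal U_2}|\nabla\Theta-\zeta|=o(N^{-1/2}). \tag{16}$$
In particular $[h]=o(1)$. By (13), we may subtract a constant so that $h=o(1)$ on $\mathcal U_1$.

It remains to control high moments. Put $U=\nabla\Theta$ on $\mathcal U_3$ and $U=0$ elsewhere. For $x\in\mathcal U_1$ and $t=\log^2N$,
$$\hat\xi_0\cdot U(x)=\mathbb E_x[\hat\xi_t\cdot U(X_t)]+\int_0^t\mathbb E_x\big[\hat\xi_s\cdot(Q^0-\mathcal A)U(X_s)\big]\,ds .$$
On $\mathcal U_2$, all entries of $(Q^0-\mathcal A)U$ are $O(1/N)$, by (9) and $\|U\|_1\le C$. Apply Lemma 4 with $m=200/199$. The first term and the contribution from outside $\mathcal U_2$ are negligible multiples of $\|\hat\xi_0\|_m$. The rest is at most $CN^{1/200-1}\|\hat\xi_0\|_m$.

By duality, $N^{-1}\sum_v\eta_v^{200}\le C$. By (16) and Lemma 3, $N^{-1}\sum_v\eta_v^2=o(1)$. Interpolation completes the proof. ∎

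We set $\eta_v=0$ outside $\mathcal U_1$. Then $\eta_v\le N^{1/100}$ everywhere.

## V. Long-range axons

### The endpoints behave like typical neurons

Call a random function $\eta\ge0$ of the state *small* if
$$\eta\le CN^{1/100},\qquad\max_x\mathbb E\,\eta(x)^{100}=o(1).$$
By Proposition 6, $\eta_v$ is small when $v$ is a uniform neuron of either population. We must show that it remains small when evaluated at a state influenced by $v$.

Both lemmas below reduce to one implication. For a random set $\mathcal E$ of states and the relevant random state $X$,
$$\max_x\mathbb P(x\in\mathcal E)\le\beta\quad\Longrightarrow\quad\mathbb P(X\in\mathcal E)\le C\beta^{1/4}+CN^{-0.07}. \tag{17}$$
To use it, take $\mathcal E=\{\eta>\lambda\}$ and $\beta=\min(1,o(1)\lambda^{-100})$. Integrating against $4\lambda^3d\lambda$ up to $CN^{1/100}$ gives $\mathbb E\,\eta(X)^4=o(1)$.

**Lemma 7.** *Let $X$ be a perturbed module started within $o(1)$ of $\gamma$, with $\sum_v\delta_v^2=o(1)$. Let $\eta$ be small. The function $\eta$, the bounds $\delta_v$ and the initial state are known at time zero and may depend on each other in any way. Then, for $\sqrt N\le t\le N^2$,*
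$$\frac1t\int_0^t\mathbb E\,\eta(X_s)^4\,ds=o(1).$$

*Proof.* Fix $s$. Let $t_0=s,t_1,\dots,t_n$ have independent increments, uniform on $[S,2S]$ and independent of the process. Condition on the data at time zero and put $f=\mathbf 1_{\mathcal E}$.

By (12) and (14), $|\nabla P_u\mathsf M^kf|\le C2^{-k}$ on $\mathcal U_1$ for $u\le2S$. The perturbation changes the drift of a function by at most $|\delta|$ times the norm of its gradient. Dynkin's formula on one random interval thus gives, for $1\le k<n$,
$$\big|\mathbb E\,\mathsf M^kf(X_{t_{n-k}})-\mathbb E\,\mathsf M^{k+1}f(X_{t_{n-k-1}})\big|\le C2^{-k}.$$

We may assume $1/N\le\beta\le1/2$. Take $j=\lceil\log_2(1/\beta)\rceil$ and sum over $j\le k<n$. Since $\mathbb E\,\pi(\mathcal E)\le\beta$, (15) gives
$$\mathbb E\,\mathsf M^jf(X_{t_{n-j}})\le C\beta .$$

The left side is the probability that $X_{t_n}\in\mathcal E$ if the perturbation is switched off at time $t_{n-j}$. By Girsanov's formula for jump processes, the true law has a density $Z$ relative to this modified law, with second moment at most
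$$\exp\big(2Sj\,|\delta|^2/r_0\big)\le2^{j/2}.$$
Cauchy–Schwarz now proves (17) for $X_{t_n}$. Finally, average over $s\in[0,t]$. Removing the shift $t_n-s=O(\log N)$ costs $O(N^{0.04}\log N/t)=o(1)$. ∎

Lemma 7 does not cover $\sqrt{cN}$ axons. For these we remove a single axon and keep all the others.

**Lemma 8.** *Join two admissible modules by $K=O(N^{3/4})$ ordinary axons, chosen independently of the initial state. Let $v$ be an endpoint of the first axon. Then $\mathbb E\,\eta_v(X_t)^4=o(1)$, uniformly in $t\le N^{4/5}$.*

*Proof.* Condition on all the axons, and let $w$ be the target of the first. In this proof, $P'_t$ is the semigroup of the coupled network. The semigroup $P_t$ and the expectation $\mathbb E$ refer to the same network without the first axon. Only the rate at $w$ differs, and by $O(p)$. Over a time $s$, the likelihood ratio therefore satisfies $\|Z\|_{100}\le e^{Cp^2s}$.

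Put $f_u=P'_u\mathbf 1_{\mathcal E}$ and define
$$i(u)=\mathbb E|\nabla f_u(X_{t-u})|^2,\qquad I=\int_0^ti(u)\,du,\qquad 
\Lambda_r=\int_r^t\mathbb E|\partial_wf_u(X_{t-u})|\,du .$$
Dynkin's formula for $f_{t-s}^2(X_s)$ gives
$$r_0I\le1+Cp\,\Lambda_0. \tag{18}$$

For $u\ge1$, start the reduced process of the full network from the unit vector at $w$. Apply Dynkin's formula to $\hat\xi_s\cdot\nabla f_{u-s}(X_s)$ on $[0,u-1]$. Use Lemma 4 with $m=100/99$, the second bound in (12), and $\|Q^0U\|_{100}\le CN^{-0.49}|U|$. The result is
$$|\partial_wf_u|\le Ce^{-\nu_0u/2}+CN^{-0.49}\int_0^ue^{-\nu_0s/2}\big(P'_s|\nabla f_{u-s}|^2\big)^{1/2}ds. \tag{19}$$
For $u<1$ this is trivial.

For a function $0\le\chi\le2N$, Hölder's inequality gives
$$P'_s\chi\le e^{Cp^2s}(2N)^{0.01}(P_s\chi)^{0.99}\le Ce^{Cp^2s}N^{0.03}\,(P_s\chi+N^{-2}).$$
Insert this into (19), evaluate at $X_{t-u}$ and take expectations. The integral term is at most
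$$CN^{-0.475}\int_0^ue^{-\nu_0s/4}\big(i(u-s)+N^{-2}\big)^{1/2}ds .$$
Integrating over $u$ and using $t\le N^{0.8}$, we find
$$\Lambda_r\le Ce^{-\nu_0r/2}+CN^{-0.075}\sqrt{I+1}. \tag{20}$$
Together, (18) and (20) with $r=0$ imply $I\le C$.

Now switch the first axon on only during $[t-r,t]$. By Duhamel's formula, the probability of $X_t\in\mathcal E$ differs from that in the full network by at most $Cp\Lambda_r$. Remove the axon from this last interval by Cauchy–Schwarz. At the initial state,
$$P'_t\mathbf 1_{\mathcal E}\le e^{Cp^2r}(P_t\mathbf 1_{\mathcal E})^{1/2}+Ce^{-\nu_0r/2}+CN^{-0.075}.$$
If $r>t$, the same bound follows from the likelihood ratio alone.

Average over the first axon. The semigroup $P_t$ does not depend on it, so the mean of $P_t\mathbf 1_{\mathcal E}$ is at most $\beta$. The choice $r=(2/\nu_0)\log(1/\beta)$ proves (17). ∎

### The effect of one axon

Consider an axon from $s\in V_b$ to $w\in V_a$. Let $\rho',\rho$ be the activities of its source and target modules, and put $\varphi=\theta(\rho')-\theta(\rho)$. We also allow one extra synapse inside a single module, in which case $\varphi=0$.

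By (7), the axon adds $q\Xi/N$ to the drift of the target module's phase $\Theta$, where
$$\Xi=\mu_{1a}\,x_s\,[\Psi_b(y_w)+O(p)]\,N\partial_w\Theta .$$
From now on we stop the process on the negligible event that a module leaves $\mathcal U_1$.

**Lemma 9.** *Conditionally on all connections, for $t\to\infty$ with $t\le N^2$,*
$$\mathbb E\sup_{t'\le t}\Big|\int_0^{t'}\big(\Xi-H_{ab}(\varphi)\big)\,du\Big|\le o(t)+C\int_0^t\mathbb E(\eta_s+\eta_w)\,du .$$

*Proof.* Put $G(\vartheta)=(\mu_{1a}/g_a)\,(\theta_a\Psi_b)(\gamma(\vartheta))$. Then
$$\Xi=x_s\,G(\theta(\rho))+O(\eta_w)+o(1).$$

By Lemma 3, the variable $z=x_s-\rho'_b$ has drift $-\nu_bz+O(\eta_s)+o(1)$. Let $G_*$ be the periodic solution of $G_*'-\nu_bG_*=G$. The bounded process $z\,G_*(\theta(\rho))$ has drift
$$z\,G(\theta(\rho))+O(\eta_s)+o(1),$$
and its martingale part has variance $O(t)$. By Doob's inequality, we may replace $x_s$ by $\rho'_b$ within the stated error.

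Finally, by (8), both activities follow $\gamma$ up to $o(1)$ during each period. So the average of $\rho'_b\,G(\theta(\rho))$ over that period is $H_{ab}(\varphi)+o(1)$. ∎

We check that the time average of $\mathbb E(\eta_s+\eta_w)$ is $o(1)$ in each of our three cases.

For Theorem 2 this is Lemma 8, since $\sqrt{cN}\le N^{3/4}$.

For ordinary axons in Theorem 1, each module has $\sum_v\delta_v^2\le Cp^2K=o(1)$. So Lemma 7 applies.

Reliable axons change the rates of their targets by order one, and need one more step. In a given module, add a shadow copy of each target, with no effect on the network. Let $\tilde X$ be the module's state with the targets replaced by their shadows. Let the shadow of $w$ flip at rate $r_w(\tilde X)$. Then $\tilde X$ is a perturbed module with
$$\delta_v\le Cp\sum_{w\text{ target}}A_{wv},\qquad\sum_v\delta_v^2\le CK^2p=o(1).$$

The true state is obtained from $\tilde X$ by flipping some targets. For an endpoint $v$, let $\eta(x)$ be the maximum of $\eta_v$ over these $2^K$ modifications of $x$. Set $\eta(x)=0$ if some state within $K$ flips of $x$ lies outside $\mathcal U_1$. This function is small, because $v$ is independent of the other endpoints and flipping $v$ itself changes $\eta_v$ by $O(1/N)$. Lemma 7 applies again.

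We now sum Lemma 9 over the axons and use Proposition 6 in both modules. On the time intervals of either theorem,
$$\phi(t)=\phi(0)+(\omega_2-\omega_1)t-\frac{qK}N\int_0^tJ(\phi(u))\,du+M_t+o_{\mathbb P}(1), \tag{21}$$
uniformly in $t$. Here $M$ is the martingale part of $\Theta^2-\Theta^1$.

By (16), the jumps of $M$ are $O(N^{-1/2})$. Each module contributes $\sum_vr_v\zeta_v^2+o(1/N)$ to the rate of its predictable quadratic variation. By Lemma 3, the mean of $r_v$ over $V_a$ is $(1-\rho_a)F_a+\rho_a(\nu_a-F_a)+o(1)$. Averaging over periods, the predictable quadratic variation at a time $t\to\infty$ is
$$(2D+o(1))\,t/N. \tag{22}$$

*Proof of Theorem 1.* Identical modules have $\omega_1=\omega_2$. A martingale with uniformly vanishing jumps, whose predictable variation tends to $2Dt$, converges to $\sqrt{2D}\,W$ [18, Theorem 7.1.4]. This applies to $M_{Nt}$. Since $J$ is Lipschitz, (21) and Gronwall's inequality give (4).

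Lemma 7 allows the initial state to depend on the axons. We may therefore restart the argument at time $t-uN$, for any fixed $u$. By (8), both activities are still within $o(1)$ of $\gamma$ at that time. Hence every limit law of $\phi(t)$ modulo $T_0$ is the law at time $u$ of the diffusion (4), started from some distribution. Let $u\to\infty$. This nondegenerate diffusion on the circle converges, uniformly in its initial law, to its invariant density. That density is (5), because $J$ has mean zero. ∎

## VI. Frequency of a random network

It remains to find the difference $\omega_2-\omega_1$ for independently wired modules.

**Proposition 10.** *For the pruned random graph there are deterministic numbers $\bar\omega=\bar\omega(c,N)$ such that*
$$\frac{\sqrt{cN}}{\bar c}\,(\omega-\bar\omega)\ \Longrightarrow\ \sigma\mathcal N .$$

*Proof.* Let $\mathcal G$ be the graph before pruning. Call it good if its pruned version satisfies (1) with the bound $C\sqrt c$. All preceding estimates are uniform over good graphs. Put $\omega=1$ on the other graphs.

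Let $E_{ab}$ be the number of edges of $\mathcal G$ from $V_b$ to $V_a$, and set
$$Y=\frac Np\,\omega-\sum_{a,b}H_{ab}(0)\,E_{ab}.$$
The $E_{ab}$ are independent binomial variables, with variances asymptotic to $g_ag_bcN$. It therefore suffices to prove $\operatorname{Var}Y=o(cN)$.

Choose a uniform ordered pair $(s,w)$ of distinct neurons, and let $\mathcal G'$ be $\mathcal G$ with the edge $s\to w$ included. The Efron–Stein inequality gives
$$\operatorname{Var}Y\le cN\;\mathbb E\big[(Y(\mathcal G')-Y(\mathcal G))^2\big]. \tag{23}$$
We may assume that the edge was absent. The probability that either graph is bad is $O(N^{-4})$, and the difference in (23) is always $O(N^{3/2})$. So we may also assume that both graphs are good.

By Proposition 6, the lifted phase $\theta\circ\rho$ of a module advances by $\omega t+O(1)$ in expectation over the time $t=N^2$. We compute this advance for $\mathcal G'$ using the function $\Theta$ of $\mathcal G$.

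Suppose first that the in- and out-degrees of $s$ and $w$ in $\mathcal G$ are at most $2c-1$. Then the pruned graphs differ by one synapse. If $s\in V_b$ and $w\in V_a$, Lemma 9 gives
$$\Big|\frac Np(\omega'-\omega)-H_{ab}(0)\Big|\le o(1)+\frac Ct\int_0^t\mathbb E[\eta_s+\eta_w\mid\mathcal G,s,w]\,du .$$
By Jensen's inequality and Lemma 7, the mean square of the right side is $o(1)$.

The remaining case has probability at most $Ce^{-c/4}$. Here pruning may newly disconnect $s$ or $w$. Let any such neuron keep its former inputs. As it has no outputs, this does not affect the other neurons, and it changes the lifted phase by only $O(1/N)$. The resulting process is a perturbation of the old module with
$$\delta_v=Cp\,(\mathbf 1_{v=w}+A_{sv}+A_{wv}).$$
These bounds satisfy $\sum_v\delta_v\le C$ and $\sum_v\delta_v^2\le Cp$. Averaging over uniform $(s,w)$ gives $\mathbb E\,\delta_v\le C/N$. By Jensen's inequality, $\eta=\sum_v\delta_v\eta_v$ is therefore small.

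The perturbation changes the drift of $\Theta$ by at most $(C+\eta)/N$. Lemma 7 thus gives $\mathbb E[(N(\omega'-\omega))^4]\le C$, the expectation being restricted to good pairs. By Cauchy–Schwarz, this case contributes at most $Cp^{-2}e^{-c/8}=o(1)$ to the expectation in (23). ∎

*Proof of Theorem 2.* Rescale time in (21) by $\sqrt{cN}/\bar c$. The coefficient of $J$ tends to $\kappa$. The martingale vanishes by (22), since $c/N\to0$. By Proposition 10, the rescaled frequency difference tends in law to $\sqrt2\,\sigma\mathcal N$. Gronwall's inequality gives (6). ∎

## VII. An example

**Proposition 11.** *Let $g_e=g_i=1/2$, $\Omega=3\bar c/40$, and*
$$(f_e,\mu_{1e},\mu_{2e})=(\tfrac45,1,\tfrac15),\qquad(f_i,\mu_{1i},\mu_{2i})=(\tfrac1{10},\tfrac45,\tfrac1{10}).$$
*For every large multiple $\bar c$ of $40$, Eq. (2) has a hyperbolic stable cycle with $\sigma>0$. For excitatory sources, $J\not\equiv0$ for at least one target population.*

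*Proof.* Put $\rho_e=\frac{13}{20}+\frac14z_e$, $\rho_i=\frac12+\frac25z_i$, $u=2\Psi-1$ and $k=z_e-\frac85z_i$. Then
$$\dot z_e=2(u-z_e),\qquad\dot z_i=u-z_i .$$
As $\bar c\to\infty$, Poisson tail bounds show that $u\to\operatorname{sgn}k$, together with its first derivatives, away from $k=0$. The derivative of $u$ along lines of constant $k$ is proportional to $\bar c\,(\Psi_e+\Psi_i)$. It stays bounded, since Fourier inversion gives
$$|\Psi_e+\Psi_i|\le\int_{-\pi}^{\pi}|t|\,e^{-(y_e+y_i)(1-\cos t)}\,dt=O(1/\bar c).$$

In the limit system, start on $k=0$ with $z_i=-\alpha$ and $\alpha$ near $1/2$. The trajectory returns to this line after the time $\log\frac{5+8\alpha}3$, with $z_i=\frac{2+5\alpha}{5+8\alpha}$. This map fixes $\alpha=1/2$, with derivative $1/9$. By the symmetry $z\mapsto-z$, there is a stable cycle with multiplier $1/81$. The return time has derivative $8/9$. So at the upward crossing, the derivative of $\theta$ in the direction $(\frac85,1)$ is $\frac89\sum_{j\ge0}9^{-j}=1$.

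At this crossing $\dot k=\frac25(u+2)>0$ for all $u\in[-1,1]$. Near it we may use $k$ as the independent variable. The equations for $z_i$ and for the time then have bounded right sides with bounded $z_i$-derivatives, and both converge for $k\ne0$. The same holds at the downward crossing. Hence the transition maps and transition times converge in $C^1$. The hyperbolic cycle thus persists for large $\bar c$, the gradient of $\theta$ stays bounded on it, and the tangential derivative of $\theta$ converges near the crossings.

Put $\mathcal R=\sum_a\mu_{1a}\theta_a=4\partial_{z_e}\theta+2\partial_{z_i}\theta$. At the upward crossing, the limiting relations
$$\nabla_z\theta\cdot(\tfrac85,1)=1,\qquad\nabla_z\theta\cdot(2u+\tfrac85,\,u+\tfrac12)=1$$
give $\mathcal R=5/(u+2)$. Also $\bar c\,\Psi_e=4\,\partial u/\partial k$ at fixed $z_i$. Therefore the measure $\bar c\,\mathcal R\Psi_e\,ds$ on the cycle converges to two atoms. The mass at the upward crossing is $50\int_{-1}^1(u+2)^{-2}du>0$, and the mass at the downward crossing is its negative.

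It follows that $\bar c\sum_ag_aH_{ae}(\phi)$ tends to a positive multiple of the limiting waveform $z_e(\phi)$, with time measured from the upward crossing. We have $z_e(0)=-4/5$, so $\sigma>0$. The one-sided derivatives of $z_e$ at zero are $-2/5$ and $18/5$. So $z_e$ is not even, and some $H_{ae}$ is not even. ∎

## VIII. Discussion

The two thresholds have different origins. The influence of an axon and the phase diffusion coefficient both decrease as $1/N$, so size cancels in the stationary density (5). The frequency shift caused by wiring decreases only as $N^{-1/2}$. For large random modules it is this shift that the long axons must overcome. The proof of Proposition 10 also identifies its source. To leading order, the frequency depends on the wiring only through the four counts $E_{ab}$.

Several assumptions matter. Small $p$ and the expansion condition (1) make $Q-Q^0$ small. They do not restrict the rate equations, which involve only $\bar c=pc$. They do exclude the case of fully reliable internal synapses that was simulated in Ref. [1]. We use $f_a,\mu_{2a}>0$ in the gradient representation and in the changes of measure. The removal of high-degree neurons is needed for (1) at bounded $c$.

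The coefficients in (4) and (6) are exact only as $c\to\infty$. At a fixed large $c$ the theorems give an error that is small uniformly in $N$. Theorem 2 concerns bounded multiples of the time $\sqrt{cN}$, and does not estimate the lifetime of a locked state. We have not included conduction delays.

## IX. Conclusion

For expanding modules with rarely transmitting synapses, spontaneous activation and deactivation, and a hyperbolic stable cycle, we have derived the dynamics of the phase difference from the rules for single neurons. When $J\not\equiv0$, identically wired modules lock with a number of axons that does not grow with their size. When also $\sigma>0$, independent pruned random graphs need of order $\sqrt{cN}$ axons. Both results hold as the degree grows, uniformly in $N\ge c^2$.
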